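# The Number of Clusters That Can Be Estimated in Logistic Regression Clustering with a Finite Design

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In logistic regression, the number of successes in $m$ trials at a covariate vector $\boldsymbol x\in\mathbb R^p$ is binomial with success probability $h(\boldsymbol x'\boldsymbol\beta)$, where $h(\eta)=e^\eta/(1+e^\eta)$. Logistic regression clustering allows $k_0$ sub-populations, each with its own $\boldsymbol\beta$. It is a standard remedy for over-dispersion and for a poorly fitting logistic curve (Wedel and DeSarbo (1995)).

Qian, Rao, Wu and Shao (2008) posed the problem of estimating $k_0$ and proposed a penalized classification likelihood, Criterion LG-C. Their asymptotic argument compares the true partition with a given sequence of partitions, whereas the criterion also searches over partitions that depend on the responses. The difference matters. With binary data and an intercept, separating the successes from the failures makes the loss vanish, so LG-C never selects more than two clusters.

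Behind the choice of criterion lies a question about the design. Dose-response, factorial and conjoint experiments use finitely many covariate values, say $N$, so there is a limit to the number of clusters that any method can count. Earlier work gives sufficient conditions for identifying $k$ clusters. Those of Teicher (1963) and Grün and Leisch (2008) need $2k-1$ trials at suitable design points. Those of Auder, Gassiat and Loum (2021) and Li, Zhang and Bing (2026) need continuous covariates. Sontag (2002) treats generically chosen points, and Zhang, Zhang, Loh and Liang (2022) treat two clusters in paired comparisons. For binary responses, one covariate and a slope common to all clusters, Follmann and Lambert (1991) proved identifiability when $k\le\sqrt{N+2}-1$. None of these results locates the limit for an arbitrary prescribed design.

This paper locates it, to within $p-1$ clusters, for every finite design with an intercept and any numbers of trials. Cluster membership is assumed independent of the covariates. For a set $S$ of design points, let $m(S)$ be the sum of their numbers of trials and $r(S)$ their rank, and put

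$$\tau=\max_{S\neq\emptyset}\frac{m(S)+1}{r(S)+1}.\tag{1}$$

We prove the following.

1. There is a threshold $k^*$ with $\lceil\tau\rceil\le k^*\le\lceil\tau\rceil+p-1$. An information theoretic criterion is strongly consistent at almost every parameter with $k_0\le k^*$, and no estimator extends this range. We have $k^*=\lceil\tau\rceil$ when there is one covariate, and also for binary responses at points in general position.
2. An explicit formula gives the dimension of the $k$-cluster model for all but at most $p-1$ values of $k$.
3. The largest $k$ for which almost every set of weights and coefficients is identifiable is determined to within $2p-1$. For binary responses in general position, $N\ge k(p+1)$ suffices and $N\ge k(p+1)-1$ is necessary.
4. In the model of Follmann and Lambert with nonzero slope, identifiability at every parameter holds if and only if $k\le N/2$.

We do not know whether the exceptional values in item 2 ever occur. If they do not, then $k^*=\lceil\tau\rceil$ for every design.

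The proofs borrow from the theory of secant varieties. Lemma 2 is the stationarity argument of Ådlandsvik (1987). Blomenhofer and Casarotti (2023) identify the subspace it produces by means of an irreducible group action. A general design has no such symmetry, and we use Lemma 1 instead, a limit argument in the spirit of Draisma (2008). Lemma 3 is a real analytic version of the criterion of Chiantini and Ottaviani (2012), and its use in Theorem 2(ii) follows an idea of Casarotti and Mella (2023). Theorem 3 adapts the treatment by Lindsay (1989) of an unknown common variance in normal mixtures.

Section 2 fixes the notation and defines the criterion. Section 3 contains the results on dimension and identifiability, and Section 4 applies them to the estimation of $k_0$. Four lemmas are proved in the appendix.

## 2 Notation and Preliminaries

The design consists of distinct vectors $\boldsymbol x_1,\ldots,\boldsymbol x_N$ that span $\mathbb R^p$, $p\ge2$, each with first coordinate 1. An object observed at $\boldsymbol x_j$ undergoes $m_j\ge1$ trials. For $S\subseteq\{1,\ldots,N\}$, let $m(S)=\sum_{j\in S}m_j$ and $r(S)=\dim\operatorname{span}\{\boldsymbol x_j:j\in S\}$, and put $M=\sum_jm_j$. The design is *binary* if every $m_j=1$, and in *general position* if any $p$ of its vectors are linearly independent.

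A model with $k$ clusters is a probability measure $G=\sum_{i=1}^kw_i\delta_{\boldsymbol\beta_i}$. It gives $z$ successes at $\boldsymbol x_j$ with probability

$$\pi_{jz}(G)=\binom{m_j}{z}\sum_{i=1}^kw_i\,h(\boldsymbol x_j'\boldsymbol\beta_i)^z\{1-h(\boldsymbol x_j'\boldsymbol\beta_i)\}^{m_j-z}.$$

These probabilities are in one-to-one linear correspondence with

$$\Phi_k(\theta)=\sum_{i=1}^kw_i\phi(\boldsymbol\beta_i),\qquad \phi(\boldsymbol\beta)=\Big(1,\ \big(h(\boldsymbol x_j'\boldsymbol\beta)^s\big)_{j\le N,\ 1\le s\le m_j}\Big)\in\mathbb R^{M+1}.$$

Since $\Phi_k$ is homogeneous in the weights and its first coordinate is their sum, we let $\theta$ range over $\Theta_k=(0,\infty)^k\times(\mathbb R^p)^k$. "Almost every" refers to Lebesgue measure. "Generic" means outside the zero set of a nonzero real analytic function.

We identify $\boldsymbol\omega\in\mathbb R^{M+1}$ with the function

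$$g(\boldsymbol\beta)=\boldsymbol\omega'\phi(\boldsymbol\beta)=\omega_0+\sum_jP_j\big(h(\boldsymbol x_j'\boldsymbol\beta)\big),\qquad \deg P_j\le m_j,\quad P_j(0)=0,\tag{2}$$

and write $\mathcal V$ for the space of these functions. The identification is one-to-one, because along a generic ray on which all $\boldsymbol x_j'\boldsymbol\beta\to-\infty$ the coordinates of $\phi$ have distinct exponential rates. Thus the vectors $\phi(\boldsymbol\beta)$ span $\mathbb R^{M+1}$.

Let $T(\boldsymbol\beta)$ be the $(p+1)$-dimensional span of $\phi(\boldsymbol\beta)$ and its first partial derivatives. The image of the differential of $\Phi_k$ is

$$W(\boldsymbol\beta_1,\ldots,\boldsymbol\beta_k)=T(\boldsymbol\beta_1)+\cdots+T(\boldsymbol\beta_k).$$

Its orthogonal complement consists of the $g\in\mathcal V$ that vanish, with their gradients, at every $\boldsymbol\beta_i$. Let $d(k)$ be the largest dimension of $W$, which is attained generically. Then $d(k)-1$ is the dimension of the $k$-cluster model. Put $d(0)=0$ and $\delta_k=d(k)-d(k-1)$. Since $\phi$ spans, $\delta_k>0$ as long as $d(k-1)<M+1$. Define

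$$k^*=\min\{k:d(k)=M+1\}.$$

The constant coordinate and the coordinates belonging to $S$ depend on only $r(S)$ linear functions of $\boldsymbol\beta$. Hence

$$d(k)\le e(k)\stackrel{\rm def}{=}\min\Big\{M+1,\ \min_{S\ne\emptyset}\big[M-m(S)+k\{r(S)+1\}\big]\Big\}.\tag{3}$$

This bound has the form of the rank of a matroid union. Such bounds are not attained by secant varieties in general (Mohammadi, Sidman and Theran (2025)). Note that $e(k)=M+1$ exactly when $k\ge\tau$, and $e(k)=k(p+1)$ exactly when $k\le\rho$, where

$$\rho=\min\Big\{\frac{M+1}{p+1},\ \min_{S\neq\emptyset,\ r(S)<p}\frac{M-m(S)}{p-r(S)}\Big\}.$$

Sets and maps defined from real constants, arithmetic and the exponential function belong to an o-minimal structure (Wilkie (1996)). We use three consequences for such sets and maps (van den Dries (1998)).

- **(O1)** A set with empty interior has measure zero.
- **(O2)** If $\exists\tilde\theta\,R(\theta,\tilde\theta)$ holds for all $\theta$ in an open set, then $\tilde\theta$ can be chosen as a $C^1$ function of $\theta$ on some open box.
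- **(O3)** The image of an open set under a $C^1$ map, and the closure of that image, have dimension equal to the largest rank of the differential.

Finally, suppose that $n$ objects are observed, of which $n_{jz}$ are at $\boldsymbol x_j$ and have $z$ successes. Let $l_n(G)=\sum_{j,z}n_{jz}\log\pi_{jz}(G)$. For a strictly increasing function $q$ and constants $A_n>0$, put

$$D_n(k)=-\sup\{l_n(G):G\text{ has at most }k\text{ atoms}\}+q(k)A_n.$$

Let $\widehat k_n$ be the smallest minimizer of $D_n$ over all $k\ge1$. It exists because, by Carathéodory's theorem, the supremum is constant for $k\ge M+1$. We call this Criterion LG-M. It keeps the penalty of LG-C and uses the mixture likelihood.

## 3 Identifiability under a Finite Design

**Theorem 1.** *For every design, $d(k)=e(k)$ for all but at most $p-1$ values of $k\ge1$. There are no exceptions if $p=2$, or if the design is binary and in general position.*

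*Proof.* Suppose that $\delta_k=\delta_{k+1}=\delta$. We claim that $d(l)=e(l)$ for each $l\in\{k-1,k,k+1\}$ with $l\ge1$.

Take $L$ from Lemma 2, so that $d(l)=\dim L+l\delta$ for these $l$, and put $U=L^\perp\subseteq\mathcal V$. If $U=0$, then $d(l)=M+1$ and the claim follows from (3). Otherwise, the map $g\mapsto(g(\boldsymbol\beta),\nabla g(\boldsymbol\beta))$ has rank at most $\delta$ on $U$ for every $\boldsymbol\beta$. In particular $\delta\ge1$. Since $d(k+1)\le M+1$, we have

$$\dim U\ge(k+1)\delta\ge l.\tag{4}$$

Lemma 1 now provides a set $S$ and one of two alternatives.

In alternative (a), $\dim L\ge M-m(S)$ and $\delta\ge r(S)+1$. Hence

$$d(l)\ge M-m(S)+l\{r(S)+1\}\ge e(l).$$

The last inequality also holds for $S=\emptyset$, since $M+l\ge M+1$.

In alternative (b), $\dim U=|S|$, $m(S)\ge2|S|$ and $\delta\ge r(S)$. By (4),

$$\dim L=M+1-|S|\ge M-m(S)+|S|\ge M-m(S)+l,$$

and the same lower bound for $d(l)$ follows. With (3), this proves the claim.

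Now let $l$ be exceptional. Then $l\ge2$, because $d(1)=p+1\ge e(1)$. By the claim and the monotonicity in Lemma 2,

$$p+1\ge\delta_{l-1}>\delta_l>\delta_{l+1}>\delta_{l+2}\ge0.\tag{5}$$

Thus $2\le\delta_l\le p$, and different exceptional values have different $\delta_l$. There are therefore at most $p-1$ of them.

For the two special cases, fix generic $\boldsymbol\beta_1,\ldots,\boldsymbol\beta_{l-1}$ and let $U=W(\boldsymbol\beta_1,\ldots,\boldsymbol\beta_{l-1})^\perp$. The map $g\mapsto(g(\boldsymbol\beta),\nabla g(\boldsymbol\beta))$ has rank at most $\delta_l$ on $U$.

Suppose that the design is binary and in general position. If $\delta_l\le p$ and $U\ne0$, Lemma 1 gives $\dim U\le1+|S|$ with $r(S)\le\delta_l-1<p$. Then $|S|=r(S)$, so $\dim U\le\delta_l$ and $d(l)=M+1$. Hence $d(l)=\min\{l(p+1),M+1\}\ge e(l)$ for every $l$.

Suppose that $p=2$ and $l$ is exceptional. By (5), $(\delta_l,\delta_{l+1},\delta_{l+2})=(2,1,0)$, so $d(l)=M$ and $\dim U=3$. By Lemma 4, $U$ consists of polynomials of degree at most $m_j$ in a single $h(\boldsymbol x_j'\boldsymbol\beta)$. These polynomials have $l-1$ prescribed distinct double roots, so $m_j+1-2(l-1)\ge3$. Then $e(l)\le M-m_j+2l\le M=d(l)$, a contradiction. $\square$

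Call $\theta\in\Theta_k$ *identifiable* if no other measure with at most $k$ atoms gives the same value of $\Phi_k$.

**Theorem 2.**

*(i) If $k>\rho$, almost no $\theta\in\Theta_k$ is identifiable.*

*(ii) If $k\le\rho-2p+1$, almost every $\theta\in\Theta_k$ is identifiable.*

*(iii) If the design is binary and in general position, then $\rho=(N+1)/(p+1)$, and almost every $\theta\in\Theta_k$ is identifiable whenever $N\ge k(p+1)$.*

*Proof.* (i) By (3), $d(k)<k(p+1)$. The constant rank theorem gives a fibre of positive dimension through every generic $\theta$.

(ii) Define

$$\mathcal N_l=\{\boldsymbol\kappa\in\mathbb R^p:\ \nabla^2g(\boldsymbol\beta_1)\boldsymbol\kappa=0\text{ for all }g\in W(\boldsymbol\beta_1,\ldots,\boldsymbol\beta_l)^\perp\},\tag{6}$$

and let $c_l$ be its generic dimension. Equivalently, $\boldsymbol\kappa\in\mathcal N_l$ when all the vectors $\partial_{\boldsymbol\kappa}\partial_a\phi(\boldsymbol\beta_1)$, $a\le p$, lie in $W$.

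One of the $p$ integers $k+p,\ldots,k+2p-1$ is not exceptional, and all of them are at most $\rho$. So the sum of any $k+p$ or fewer generic spaces $T(\boldsymbol\beta_i)$ is direct. By Lemma 3 it remains to show that $c_k=0$.

We first show that $c_1=0$. Write $h_j=h(\boldsymbol x_j'\boldsymbol\beta_1)$ and let $\boldsymbol\kappa\in\mathcal N_1$. The vectors $\partial_{\boldsymbol\kappa}\partial_a\phi$ have first coordinate zero, so they are combinations of the first derivatives of $\phi$. Comparing coordinates gives a matrix $B$ with

$$B\boldsymbol x_j=(\boldsymbol x_j'\boldsymbol\kappa)\{s-(s+1)h_j\}\,\boldsymbol x_j,\qquad 1\le s\le m_j.$$

Suppose that $\boldsymbol x_j'\boldsymbol\kappa\ne0$. Then $m_j=1$, since the braces differ for $s=1$ and $s=2$. As $\rho>1$, the other design points span $\mathbb R^p$. So $j$ belongs to a minimal dependent set $C$, with a relation $\sum_{l\in C}u_l\boldsymbol x_l=0$ in which every $u_l\ne0$.

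This relation is unique up to a scalar, so the eigenvalues of $B$ at the $\boldsymbol x_l$, $l\in C$, coincide. Their common value $\lambda=(\boldsymbol x_j'\boldsymbol\kappa)(1-2h_j)$ is nonzero for generic $\boldsymbol\beta_1$. Therefore

$$0=\sum_{l\in C}u_l\boldsymbol x_l'\boldsymbol\kappa=\lambda\sum_{l\in C}\frac{u_l}{1-2h_l}.$$

The last sum is unbounded near the hyperplane $\boldsymbol x_j'\boldsymbol\beta_1=0$, so it is generically nonzero. There are finitely many sets $C$. Hence $\boldsymbol\kappa=0$ for generic $\boldsymbol\beta_1$.

Next, $c_l\le c_{l+1}$. Suppose that $c_l=c_{l+1}$ for some $l<k+p$. At generic points, $\mathcal N_{l+1}$ is then unchanged when any one of $\boldsymbol\beta_2,\ldots,\boldsymbol\beta_{l+1}$ is omitted. For $\boldsymbol\kappa\in\mathcal N_{l+1}$, the vectors $\partial_{\boldsymbol\kappa}\partial_a\phi(\boldsymbol\beta_1)$ thus lie in each of the corresponding partial sums of $T(\boldsymbol\beta_1)\oplus\cdots\oplus T(\boldsymbol\beta_{l+1})$. These partial sums intersect in $T(\boldsymbol\beta_1)$, so $\boldsymbol\kappa\in\mathcal N_1=0$.

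Consequently $c_k\ge1$ would force $c_k<c_{k+1}<\cdots<c_{k+p}$, which is impossible in $\mathbb R^p$.

(iii) The value of $\rho$ follows from $(N-r)/(p-r)\ge N/p\ge(N+1)/(p+1)$ for $1\le r<p$. The case $k=1$ is ordinary logistic regression. Let $k\ge2$ and discard points so that $N=k(p+1)$.

For a finite-dimensional space $U$ of smooth functions, put $U[\boldsymbol\beta]=\{g\in U:g(\boldsymbol\beta)=0,\ \nabla g(\boldsymbol\beta)=0\}$. Call $U$ *$l$-regular* if some $U[\boldsymbol\beta_1]\cdots[\boldsymbol\beta_l]$ has codimension $l(p+1)$ in $U$ and contains a function with nonsingular Hessian at $\boldsymbol\beta_1$.

This property persists when a basis of $U$ is perturbed slightly in $C^2$ on compact sets. So if $U[\boldsymbol\beta]$ has codimension $p+1$ and converges to an $(l-1)$-regular space as $\boldsymbol\beta$ varies, then $U$ is $l$-regular. We show that $\mathcal V$ is $k$-regular, which gives both hypotheses of Lemma 3.

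Choose $\boldsymbol v$ and label the points so that $z_j=\boldsymbol x_j'\boldsymbol v$ satisfies $z_1>\cdots>z_N$. Because of the intercept, for any $c$ there is $\boldsymbol\beta^\lambda$ with $\boldsymbol x_j'\boldsymbol\beta^\lambda=\lambda(z_j-c)$ for all $j$. Let $\lambda\to\infty$, and write $h_j,\dot h_j$ for $h$ and its derivative at these values. A function $g=\omega_0+\sum_j\omega_jh(\boldsymbol x_j'\boldsymbol\beta)$ lies in $\mathcal V[\boldsymbol\beta^\lambda]$ when

$$\omega_0+\sum_j\omega_jh_j=0,\qquad\sum_j\omega_j\dot h_j\boldsymbol x_j=0.\tag{7}$$

Let $\mathcal V_r$ be the span of the functions $h(\boldsymbol x_j'\boldsymbol\beta)$ with $j\ge r$.

*First cluster.* Take $c>z_1$. Then $\dot h_l/\dot h_j\to0$ for $j\le p<l$. By general position, the second equation in (7) expresses $\omega_1,\ldots,\omega_p$ through the other $\omega_l$, with coefficients tending to zero. The first equation does the same for $\omega_0$. Hence $\mathcal V[\boldsymbol\beta^\lambda]\to\mathcal V_{p+1}$.

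*Intermediate clusters.* Given $\mathcal V_r$ with $r+p+1\le N$, take

$$\tfrac12(z_{r+1}+z_{r+p+1})<c<\tfrac12(z_r+z_{r+p}).$$

Among the indices $j\ge r$, the $p$ values $z_j$ strictly nearest to $c$ are $z_{r+1},\ldots,z_{r+p}$. Also $h_r\to1$, and $h_l\to0$ for $l>r+p$. The second equation in (7) eliminates $\omega_{r+1},\ldots,\omega_{r+p}$, and the first, with $\omega_0=0$, then eliminates $\omega_r$. Again all coefficients tend to zero, so $\mathcal V_r[\boldsymbol\beta^\lambda]\to\mathcal V_{r+p+1}$.

*Last cluster.* After $k-2$ intermediate steps we reach $\mathcal V_r$ with $r=N-p-1$. Take $c=z_{r+1}$ and write $\boldsymbol\beta=\boldsymbol\beta^\lambda+\boldsymbol b$. After rescaling, the basis of $\mathcal V_r$ converges, locally in $C^2$ as a function of $\boldsymbol b$, to

$$1,\qquad h(t),\qquad e^{u_1},\ldots,e^{u_p},$$

where $u_l=\boldsymbol x_{r+1+l}'\boldsymbol b$ and $t=\boldsymbol x_{r+1}'\boldsymbol b=\sum_l\alpha_lu_l$. The $u_l$ are coordinates on $\mathbb R^p$. General position gives $\alpha_l\ne0$, and the intercept gives $\sum_l\alpha_l=1$.

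At any point there is exactly one function $h(t)+\omega_0+\sum_l\omega_le^{u_l}$ that vanishes with its gradient. Its Hessian is $\ddot h\,\boldsymbol\alpha\boldsymbol\alpha'-\dot h\operatorname{diag}(\boldsymbol\alpha)$, with determinant

$$(-\dot h)^p\,(1-\ddot h/\dot h)\prod_l\alpha_l=2h\,(-\dot h)^p\prod_l\alpha_l\ne0.$$

So $\mathcal V_r$ is 1-regular, and $\mathcal V$ is $k$-regular. $\square$

When the clusters share their slope, no exceptional set of parameters is needed.

**Theorem 3.** *Consider the functions $\xi\mapsto\int h(a+b\xi)\,dH(a)$, where $b\ne0$ and $H$ is a probability measure supported on at most $k$ points. Their values at $N$ distinct real points determine $(b,H)$ throughout this class if and only if $N\ge2k$.*

*Proof.* The parameters range over a set containing an open subset of $\mathbb R^{2k}$, so $N\ge2k$ is necessary by invariance of domain.

Let $(b,H)$ and $(\tilde b,\tilde H)$ give the same values at $\xi_1,\ldots,\xi_{2k}$. By monotonicity the slopes have the same sign, and we may assume $0<b\le\tilde b$. If $\alpha=b/\tilde b<1$, then

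$$h(b\xi)=\int h\{\tilde b(\xi-u)\}K(u)\,du,\qquad K(u)=\frac{\tilde b}{2\pi}\,\frac{\sin\pi\alpha}{\cosh bu+\cos\pi\alpha}.$$

Indeed, $K$ is a probability density with characteristic function $\tilde b\sinh(\pi t/\tilde b)/\{b\sinh(\pi t/b)\}$, which is the ratio of the two logistic characteristic functions.

Put $y_j=e^{\tilde b\xi_j}$ and $v=e^{\tilde bu}$. The values of the two functions at $\xi_j$ can now be written as the integrals of $y_j/(y_j+v)$ against probability measures $\nu$ and $\tilde\nu$ on $(0,\infty)$. Here $\tilde\nu$ is supported on at most $k$ points $v_i$, and $\nu$ has no atoms if $b<\tilde b$.

By partial fractions, $\nu$ and $\tilde\nu$ give the same integral to $Q(v)/\prod_j(y_j+v)$ whenever $\deg Q\le2k$. Taking $Q=\prod_i(v-v_i)^2$ shows that $\nu$ is supported on the $v_i$, so $b=\tilde b$. Taking Lagrange polynomials for $Q$ shows that $\nu=\tilde\nu$. $\square$

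## 4 Asymptotic Property of Criterion LG-M

We make the following assumptions.

**(A)** The objects are assigned to design points by a fixed sequence. For some $a_0>0$, the number $n_j$ of the first $n$ objects at $\boldsymbol x_j$ is at least $a_0n$, for all $j$ and all large $n$.

**(B)** The objects are independent. Each draws its coefficient vector from a measure $G_0$ with $k_0$ atoms, whatever its design point, and uses that vector in all its trials.

**(Z)** $A_n/n\to0$ and $A_n/\log\log n\to\infty$.

**Remark 4.1** Assumption (Z) is that of Qian et al. (2008). Assumption (B) treats the objects as a random sample from the $k_0$ sub-populations, and is more restrictive than an arbitrary fixed partition. Unlike the general theory of Keribin (2000), we need no prior bound on $k_0$ or on the coefficients.

**Theorem 4.** *The threshold $k^*$ satisfies*

$$\lceil\tau\rceil\le k^*\le\lceil\tau\rceil+p-1,$$

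*with $k^*=\lceil\tau\rceil$ if $p=2$ or if the design is binary and in general position. Under (A), (B) and (Z), the following hold.*

*(i) If $k_0\le k^*$, then for almost every parameter with $k_0$ clusters, $\widehat k_n=k_0$ for all large $n$, almost surely.*

*(ii) If $k_0>k^*$, no estimator of the number of clusters is consistent, even in probability, both at almost every parameter with $k_0$ clusters and at almost every parameter with $k^*$ clusters.*

*Proof.* By (3), $d(k)<M+1$ for $k<\tau$. By Theorem 1, one of the $p$ integers $\lceil\tau\rceil,\ldots,\lceil\tau\rceil+p-1$ satisfies $d(k)=e(k)=M+1$. In the two special cases $\lceil\tau\rceil$ itself does.

(i) Let $\widehat\pi_{jz}=n_{jz}/n_j$ and $l_n^*=\sum_{j,z}n_{jz}\log\widehat\pi_{jz}$. For every $G$,

$$l_n^*-l_n(G)=\sum_jn_j\operatorname{KL}\big(\widehat\pi_j,\pi_j(G)\big)\ge0,\tag{8}$$

where KL is the Kullback–Leibler divergence. All $\pi_{jz}(G_0)$ are positive. Bounding KL by the chi-square distance and applying the law of the iterated logarithm gives

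$$l_n^*-l_n(G_0)=O(\log\log n)\quad\text{a.s.}\tag{9}$$

**Case 1: $k>k_0$.** By (8), (9) and (Z), simultaneously for all such $k$,

$$D_n(k)-D_n(k_0)\ge-O(\log\log n)+\{q(k_0+1)-q(k_0)\}A_n>0$$

for all large $n$, almost surely.

**Case 2: $k<k_0$.** Since $k_0\le k^*$, we have $d(k_0)>d(k_0-1)$. By (O3), the closure $\mathcal M$ of $\Phi_{k_0-1}(\Theta_{k_0-1})$ has dimension $d(k_0-1)$, whereas every nonempty open subset of $\Theta_{k_0}$ has an image of dimension $d(k_0)$. Hence $\Phi_{k_0}^{-1}(\mathcal M)$ has empty interior, and it has measure zero by (O1).

Outside this null set, the array $\pi(G_0)$ is at a positive distance from all arrays $\pi(G)$ with fewer than $k_0$ atoms. By (8), (A), Pinsker's inequality and the strong law of large numbers, there is $c>0$ such that, almost surely, $l_n^*-l_n(G)\ge cn$ for all these $G$ and all large $n$. Therefore

$$D_n(k)-D_n(k_0)\ge cn-O(\log\log n)-\{q(k_0)-q(1)\}A_n>0$$

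for all large $n$, almost surely. The two cases prove (i).

(ii) Choose a point of $\Theta_{k^*}$ at which $\Phi_{k^*}$ is a submersion, and add $k_0-k^*$ atoms of small weight. The map $\Phi_{k_0}$ is a submersion at the resulting point, and its value remains in the open image of a neighbourhood of the first point. So some open set $O\subset\mathbb R^{M+1}$ is covered submersively by both maps.

The law of the data depends only on the normalized value of $\Phi$. The set of values at which an estimator converges in probability to a given integer is a Borel set. Under a submersion, sets of positive measure in the image have preimages of positive measure. Consistency at almost every parameter of both kinds would therefore make the estimator converge to both $k^*$ and $k_0$ at almost every point of $O$, which is impossible. $\square$

**Remark 4.2** Table 1 evaluates the threshold for three common designs. For its last row, note that a subset of rank $r$ of a two-level factorial design has at most $2^{r-1}$ points. With ten factors and a single binary response per object, for example, $86\le k^*\le96$.

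**Table 1.** The largest number of clusters that can be estimated at almost every parameter

| Design | $k^*$ |
|---|---|
| One covariate, $N\ge2$ levels, $m$ trials each | $\lceil(mN+1)/3\rceil$ |
| $N$ binary points in general position in $\mathbb R^p$ | $\lceil(N+1)/(p+1)\rceil$ |
| Full $2^v$ factorial, main effects, $m$ trials each | from $\lceil(m2^v+1)/(v+2)\rceil$ to that number plus $v$ |

## Appendix

**Lemma 1.** *Let $U\ne0$ be a subspace of $\mathcal V$ on which $g\mapsto(g(\boldsymbol\beta),\nabla g(\boldsymbol\beta))$ has rank at most $\delta$ for every $\boldsymbol\beta$. Then there is a set $S$ such that either*

*(a) $r(S)\le\delta-1$ and $\dim U\le1+m(S)$, or*

*(b) $r(S)\le\delta$, $\dim U=|S|$, and $m_j\ge2$ for every $j\in S$.*

*In particular, (a) holds for a binary design.*

*Proof.* Call $\boldsymbol\gamma$ admissible if the numbers $s|\boldsymbol x_j'\boldsymbol\gamma|$, $j\le N$, $1\le s\le m_j$, are positive and distinct. Because of the intercept, a generic $\boldsymbol\gamma$ is admissible. Put $\varepsilon_j=-\operatorname{sign}(\boldsymbol x_j'\boldsymbol\gamma)$.

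Since $h(-t)=1-h(t)$, the functions $1$ and $h(\varepsilon_j\boldsymbol x_j'\boldsymbol\beta)^s$ form a basis of $\mathcal V$. Index them by the exponents $\boldsymbol a=\boldsymbol 0$ and $\boldsymbol a=s\varepsilon_j\boldsymbol x_j$, and order them by decreasing $\boldsymbol a'\boldsymbol\gamma$. Gaussian elimination gives a basis $\{g_{\boldsymbol a}:\boldsymbol a\in A\}$ of $U$ with distinct leading exponents and leading coefficients 1. As $\lambda\to\infty$,

$$e^{-\lambda\boldsymbol a'\boldsymbol\gamma}g_{\boldsymbol a}(\boldsymbol\beta+\lambda\boldsymbol\gamma)\to e^{\boldsymbol a'\boldsymbol\beta},$$

together with first derivatives. Rank cannot increase in the limit. Setting $\boldsymbol\beta=\boldsymbol 0$ shows that the vectors $(1,\boldsymbol a')$, $\boldsymbol a\in A$, have rank at most $\delta$.

Let $S$ be the set of $j$ that contribute an exponent to $A$. Then $\dim U=|A|\le1+m(S)$. The rank just considered is at least $r(S)$, and it equals $r(S)+1$ when $\boldsymbol 0$ is in the affine hull of $A$. If this happens for some admissible $\boldsymbol\gamma$, then (a) holds.

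Otherwise $\boldsymbol 0\notin A$ for every admissible $\boldsymbol\gamma$, so every $g\in U$ tends to zero in every admissible direction. In the notation of (2),

$$\omega_0+\sum_{j:\ \boldsymbol x_j'\boldsymbol\gamma>0}P_j(1)=0.$$

The hyperplanes $\boldsymbol x_j^\perp$ are distinct. Hence for each $j$ there are two admissible directions whose signs differ only at $j$, and so $P_j(1)=0$. As also $P_j(0)=0$, we get $P_j=0$ whenever $m_j=1$, and such $j$ are not in $S$.

Moreover, no $j$ contributes two exponents, because the line through them would contain $\boldsymbol 0$. Hence $|A|=|S|$, and (b) holds. $\square$

**Lemma 2.** *The sequence $\delta_k$ is non-increasing. If $\delta_k=\delta_{k+1}=\delta$, there is a subspace $L\subseteq\mathbb R^{M+1}$ such that $\dim\{T(\boldsymbol\beta)+L\}\le\dim L+\delta$ for all $\boldsymbol\beta$, and $d(l)=\dim L+l\delta$ for $l=k-1,k,k+1$.*

*Proof.* For any fixed subspace $L$, the generic dimension of $L+W(\boldsymbol\beta_1,\ldots,\boldsymbol\beta_l)$ has non-increasing increments in $l$. This is because the $l$-th increment is the generic value of

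$$p+1-\dim\big[T(\boldsymbol\beta)\cap\{L+W(\boldsymbol\beta_1,\ldots,\boldsymbol\beta_{l-1})\}\big].$$

Taking $L=0$ gives the first assertion.

Suppose that $\delta_k=\delta_{k+1}$. At generic points, $T(\boldsymbol\beta)\cap W(\boldsymbol\beta_1,\ldots,\boldsymbol\beta_k)$ keeps its dimension, and so is unchanged, when one $\boldsymbol\beta_i$ is omitted. Exchanging points one at a time gives

$$T(\boldsymbol\beta)\cap W(\mathbf b)=T(\boldsymbol\beta)\cap W(\tilde{\mathbf b})$$

for generic $(\boldsymbol\beta,\mathbf b,\tilde{\mathbf b})$, where $\mathbf b$ and $\tilde{\mathbf b}$ are $(k-1)$-tuples. This space has dimension $p+1-\delta$.

Take an open box $O_0\times O\times\tilde O$ of such points and fix $\tilde{\mathbf b}\in\tilde O$. Let $L$ be the span of the spaces $T(\boldsymbol\beta)\cap W(\tilde{\mathbf b})$ over $\boldsymbol\beta\in O_0$. Then $L\subseteq W(\mathbf b)$ for every $\mathbf b\in O$, and $\dim\{T(\boldsymbol\beta)+L\}=\dim L+\delta$ on $O_0$. By analyticity, this is the maximum over all $\boldsymbol\beta$.

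Since $L\subseteq W(\mathbf b)$ on an open set, the generic dimension of $L+W(\boldsymbol\beta_1,\ldots,\boldsymbol\beta_l)$ is $d(l)$ for $l\ge k-1$. Its first and $(k+1)$-th increments thus both equal $\delta$, and so do those in between. $\square$

**Lemma 3.** *If $d(k)=k(p+1)$ and the space $\mathcal N_k$ in (6) is generically zero, then almost every $\theta\in\Theta_k$ is identifiable.*

*Proof.* By splitting atoms, every competing measure can be represented by a point $\tilde\theta\in\Theta_k$. Suppose that the non-identifiable set is not null. By (O1) and (O2), there is a $C^1$ map $\theta\mapsto\tilde\theta$ on an open box such that $\Phi_k(\tilde\theta)=\Phi_k(\theta)$ while the two measures differ. Shrink the box so that the differential of $\Phi_k$ is injective on it.

By the chain rule, $\theta\mapsto\tilde\theta$ is a local diffeomorphism, and

$$W(\tilde{\boldsymbol\beta}_1,\ldots,\tilde{\boldsymbol\beta}_k)=W(\boldsymbol\beta_1,\ldots,\boldsymbol\beta_k).$$

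Shrinking the box again, we may assume that $\mathcal N_k=0$ at $\tilde\theta$, with any $\tilde{\boldsymbol\beta}_l$ in the first position.

Fix the $\boldsymbol\beta_i$ and vary the weights. Each $g\in W^\perp$ satisfies $\nabla g(\tilde{\boldsymbol\beta}_l)=0$ throughout. Differentiating shows that $\nabla^2g(\tilde{\boldsymbol\beta}_l)\,\partial\tilde{\boldsymbol\beta}_l/\partial w_i=0$ for all such $g$, so $\tilde{\boldsymbol\beta}_l$ does not depend on the weights.

It follows that the $\phi(\tilde{\boldsymbol\beta}_l)$ span the same $k$-dimensional space $\Pi$ as the $\phi(\boldsymbol\beta_i)$. Write

$$\phi(\tilde{\boldsymbol\beta}_l)=\sum_ia_{li}\phi(\boldsymbol\beta_i),$$

where the $a_{li}$ are $C^1$ functions and $\sum_ia_{li}=1$.

Suppose that two coefficients, say $a_{l1}$ and $a_{l2}$, are nonzero at some point. Differentiating in $\boldsymbol\beta_1$ and $\boldsymbol\beta_2$ gives

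$$T(\boldsymbol\beta_1)+T(\boldsymbol\beta_2)\subseteq T(\tilde{\boldsymbol\beta}_l)+\Pi.$$

Modulo $\Pi$, the left side has dimension $2p$ and the right side has dimension at most $p$, a contradiction.

Since $\phi$ is injective, each $\tilde{\boldsymbol\beta}_l$ is therefore one of the $\boldsymbol\beta_i$. The $\phi(\boldsymbol\beta_i)$ are linearly independent, so the two measures coincide, contrary to their choice. $\square$

**Lemma 4.** *Let $p=2$, and let $U\subseteq\mathcal V$ have dimension 3. If $g\mapsto(g(\boldsymbol\beta),\nabla g(\boldsymbol\beta))$ has rank at most 2 on $U$ for every $\boldsymbol\beta$, then $U$ consists of polynomials in a single $h(\boldsymbol x_j'\boldsymbol\beta)$.*

*Proof.* Among the design points that occur in $U$, let $\boldsymbol x_j$ have the smallest covariate value. Choose coordinates $(a,b)$ in which its linear predictor is $a$. The other predictors that occur are $a+b\xi_l$, with distinct $\xi_l>0$. Each $g\in U$ has the form $P(h(a))+R(a,b)$, where the polynomial $P$ includes the constant term and $R$ collects the other points.

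Continue these functions meromorphically. Then $h(a)$ has a simple pole at $a=\mathrm i\pi$, and for generic $b$ the function $R$ is regular there. We use the following fact:

$$1\text{ and the functions }b\mapsto h(\mathrm i\pi+b\xi_l)^s,\ s\ge1,\text{ are linearly independent.}\tag{10}$$

Indeed, in a linear relation the largest $\xi_l$ present would produce a pole at $b=2\pi\mathrm i/\xi_l$ that no other term cancels.

Choose a basis $g_i=P_i(h(a))+R_i$, $i=1,2,3$, in echelon form with respect to the degrees $\nu_i$ of the $P_i$. Constants, including zero, have degree 0. Then $\nu_1\ge1$, and either $\nu_2=\nu_3=0$ or $\nu_1>\nu_2>\nu_3\ge0$. With $[i,l]=g_i\partial_ag_l-g_l\partial_ag_i$, the rank hypothesis reads

$$[2,3]\,\partial_bg_1-[1,3]\,\partial_bg_2+[1,2]\,\partial_bg_3=0.\tag{11}$$

All the $\partial_bg_i$ are regular at $a=\mathrm i\pi$ for generic $b$.

If $\nu_2=\nu_3=0$, the coefficient of the pole of order $\nu_1+1$ in (11) is a nonzero multiple of $g_2\partial_bg_3-g_3\partial_bg_2$ at $a=\mathrm i\pi$. By (10), $g_2$ and $g_3$ remain linearly independent there, so this Wronskian is not identically zero. This case is therefore impossible.

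If $\nu_1>\nu_2>\nu_3$, then $[1,2]$ has a pole of order exactly $\nu_1+\nu_2+1$, higher than those of the other two brackets. Hence $\partial_bg_3=0$ at $a=\mathrm i\pi$, and $R_3=0$ by (10). Now $g_3=P_3(h(a))\ne0$, so $[1,3]$ has a pole of order exactly $\nu_1+\nu_3+1$, higher than that of $[2,3]$. Hence $R_2=0$ in the same way. Finally $[2,3]\not\equiv0$, so (11) gives $R_1=0$. $\square$
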